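\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ZB}{Z_{\mathrm{Bethe}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Exactness of the Bethe Free Energy for Spin Systems on Random Regular
Graphs up to the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galanis, \v{S}tefankovi\v{c} and Vigoda analyzed antiferromagnetic 2-spin systems
on random $\Delta$-regular bipartite graphs under the condition
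$\sqrt{B_1B_2}\geq\frac{\sqrt{\Delta-1}-1}{\sqrt{\Delta-1}+1}$. In terms of the
Birkhoff contraction coefficient $\tau$ of the interaction matrix, this is the
Kesten--Stigum condition $(\Delta-1)\tau^2\leq1$, which reaches well into the
non-uniqueness region.

We show that this condition governs all pairwise models with a fixed number of
spins. On a random $\Delta$-regular graph with $n$ vertices, bipartite or not, the
Bethe approximation is asymptotically almost surely correct within a factor
$e^{o(n)}$ for every system whose edges satisfy the condition. The interactions and
fields may vary over the graph and may be chosen after the graph is seen. On random
regular graphs the constant cannot be improved.

Each of the two inequalities holds more widely. The lower bound on the partition
function holds, under the same condition, on every locally tree-like graph of
maximum degree $\Delta$. The upper bound holds at all temperatures on all but a
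superexponentially small fraction of sparse graphs. With $q$ spins and
$\tau\leq1/(80q\sqrt\Delta)$, both hold on every graph of large girth. As
applications, we find the exact threshold up to which the first moment gives the
free energy of random regular bipartite graphs at all pairs of densities, and we
prove the replica symmetric formula for the diluted spin glass with bounded symmetric
couplings and bounded i.i.d.\ fields above its zero-field critical temperature.
\end{abstract}

\section{Introduction}

The hardness of approximate counting in the non-uniqueness region
\cite{Sly,SlySun,GSV} rests on evaluating partition functions of locally tree-like
graphs. The value obtained is the one predicted by the Bethe approximation. Once the
tree has several Gibbs measures, the known proofs of this prediction typically use
special features of the model, such as monotonicity, symmetry, or homogeneity. In
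this work we give a sharp criterion which involves only the strength of the
interactions.

A \emph{$q$-spin system} on a simple graph $G=(V,E)$ consists of a vector
$\lambda_v\in\mathbb R^q$ for each vertex and a $q\times q$ matrix $B_e$ for each
(arbitrarily oriented) edge. All entries are positive unless we say otherwise. The
weight of a configuration $\sigma\in[q]^V$ and the partition function are
\[
w(\sigma)=\prod_{v\in V}\lambda_v(\sigma_v)\prod_{uv\in E}B_{uv}(\sigma_u,\sigma_v),
\qquad Z=\sum_\sigma w(\sigma).
\]
We measure the strength of a matrix by its Birkhoff coefficient \cite{Birkhoff},
\[
\tau(B)=\tanh\frac{D(B)}4,\qquad
D(B)=\max_{i,i',j,j'}\ln\frac{B(i,j)B(i',j')}{B(i,j')B(i',j)},
\]
and write $\tau_e=\tau(B_e)$. An Ising interaction $e^{J\sigma_u\sigma_v}$ has
$\tau=\tanh|J|$. An antiferromagnetic 2-spin system with edge activities $B_1,B_2$
has $\tau=(1-\sqrt{B_1B_2})/(1+\sqrt{B_1B_2})$. On the $\Delta$-regular tree it has
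non-uniqueness for some field as soon as $(\Delta-1)\tau>1$.

Let $\M$ be the set of families $m=(m_v)_{v\in V}$ of distributions on $[q]$. Write
$H$ for entropy and $I(b)$ for the mutual information of a pair with joint law $b$.
The Bethe approximation \cite{YFW} is defined by $\ln\ZB=\max_{m\in\M}\Phi(m)$, where
\begin{equation}\label{eq:bethe}
\Phi(m)=\sum_{v\in V}\big(\E_{m_v}[\ln\lambda_v]+H(m_v)\big)
+\sum_{uv\in E}\max_b\big(\E_b[\ln B_{uv}]-I(b)\big),
\end{equation}
and $b$ ranges over the couplings of $m_u$ and $m_v$.

Our starting point is the second moment analysis of Galanis, \v{S}tefankovi\v{c} and
Vigoda \cite{GSV}. For general antiferromagnetic 2-spin systems it assumes that
\begin{equation}\label{eq:KS}
\sqrt{B_1B_2}\geq\frac{\sqrt{\Delta-1}-1}{\sqrt{\Delta-1}+1},
\qquad\text{that is,}\qquad(\Delta-1)\tau^2\leq1 .
\end{equation}
This is the Kesten--Stigum condition for the worst choice of marginals. It turned out
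to be unnecessary for hardness \cite{SlySun,GSV15}. Our main result shows that it is
the right condition for a different and more general statement. We abbreviate
``asymptotically almost surely'' by a.a.s.

\begin{theorem}\label{thm:main}
Fix $q\geq2$, $\Delta\geq3$ and $\eps>0$. Let $G$ be a uniformly random
$\Delta$-regular graph, or a uniformly random $\Delta$-regular bipartite graph, on $n$
vertices. A.a.s., every $q$-spin system on $G$ with $(\Delta-1)\tau_e^2\leq1$ for all
edges $e$ satisfies
\[|\ln Z-\ln\ZB|\leq\eps n .\]
\end{theorem}

The system may depend on $G$, it may be frustrated, and its fields are unrestricted.
The constant is optimal. Indeed, Coja-Oghlan, Loick, Mezei and Sorkin \cite{CLMS}
proved that the zero-field antiferromagnetic Ising model on the random
$\Delta$-regular graph has free energy strictly below its first moment value when
$(\Delta-1)\tau^2>1$. That value is $\Phi/n$ at the uniform marginals.

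The lower bound on $Z$ uses no randomness. Suppose that $S\subseteq V$ contains $v$
and induces a tree. For $u\in S$, let $\tau(v,u)$ be the product of the $\tau_e$ along
the path from $v$ to $u$ in $S$, and set
\[
\delta(v,S)=\sum_{uw\in E:\ u\in S,\ w\notin S}\tau(v,u)^2\,
\frac{\tau_{uw}^2}{1-\tau_{uw}^2}.
\]

\begin{theorem}\label{thm:lower}
Consider a spin system with positive weights on any graph. For each vertex $v$ choose
a set $S_v\ni v$ which induces a tree. Then, for all $m\in\M$,
\[\ln Z\geq\Phi(m)-\sum_{v\in V}\delta(v,S_v)H(m_v).\]
\end{theorem}

Correlation decay leads to errors that sum $\tau(v,u)$ over the boundary. Here these
terms are squared. If the degrees are at most $\Delta$, where $\Delta\geq3$, and
$(\Delta-1)\tau_e^2\leq\rho\leq1$ for all $e$, then a ball $S$ of radius $r\geq0$
around $v$ which induces a tree has
\begin{equation}\label{eq:ball}
\delta(v,S)\leq\frac{\Delta}{\Delta-2}\,\rho^r\leq3\rho^r .
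\end{equation}

The upper bound on $Z$ uses no condition on the interactions.

\begin{theorem}\label{thm:upper}
Fix $q\geq2$ and $d,L,\eps>0$. For all large $n$ and all $M\leq dn$, all but at most
$e^{-Ln}n^M$ of the graphs on $[n]$ with $M$ edges have the following property. Every
$q$-spin system on the graph, with zero weights allowed, satisfies
$Z\leq e^{\eps n}\ZB$.
\end{theorem}

The total number of such graphs is $e^{O(n)}n^M$, and $L$ is arbitrary. The theorem
therefore applies to random regular graphs, to their bipartite versions, and to
$G(n,d/n)$. At the price of a constant factor in $\tau$, randomness can be dropped
from both bounds.

\begin{theorem}\label{thm:girth}
For all $q\geq2$, $\Delta\geq3$ and $\eps>0$ there is $g$ such that the following
holds. On every $n$-vertex graph of maximum degree at most $\Delta$ and girth at least
$g$, every $q$-spin system with $\tau_e\leq1/(80q\sqrt\Delta)$ for all $e$ satisfies
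$|\ln Z-\ln\ZB|\leq\eps n$.
\end{theorem}

We give two applications. The first concerns the random variables studied in
\cite{MWW,GSV}. Let $\G(n,\Delta)$ be the union of $\Delta$ independent uniform
perfect matchings between sets $V_1,V_2$ of size $n$. Use the same $\lambda$ at every
vertex and the same $B$ on every edge, with the rows of $B$ corresponding to $V_1$.
For distributions $\alpha,\beta$ on $[q]$ whose entries are multiples of $1/n$, let
$Z^{\alpha,\beta}_G$ be the total weight of the configurations with spin frequencies
$\alpha$ on $V_1$ and $\beta$ on $V_2$. Call a sequence of graphs \emph{locally
tree-like} if, for each $r$, the ball of radius $r$ induces a tree around all but an
$o(1)$ fraction of the vertices.

\begin{theorem}\label{thm:slices}
Fix $\Delta\geq3$, a positive vector $\lambda$ and a positive matrix $B$.
\begin{enumerate}
\item Suppose that $(\Delta-1)\tau(B)^2\leq1$. Every locally tree-like sequence of
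$\Delta$-regular bipartite graphs $G$ with sides of size $n$ satisfies
$Z^{\alpha,\beta}_G\geq e^{-o(n)}\E_\G[Z^{\alpha,\beta}]$, uniformly in
$\alpha,\beta$. For $G\sim\G(n,\Delta)$, a.a.s.\ the two quantities agree within a
factor $e^{o(n)}$ for all $\alpha,\beta$.
\item Suppose that $(\Delta-1)\tau(B)^2>1$. There are $\alpha,\beta$ and $c>0$ such
that, for even $n$ and $G\sim\G(n,\Delta)$, a.a.s.\
$Z^{\alpha,\beta}_G\leq e^{-cn}\E_\G[Z^{\alpha,\beta}]$.
\end{enumerate}
\end{theorem}

It is suggested in \cite[Section 5.4]{GSV} that \eqref{eq:KS} should make the first
moment accurate at all densities. For two spins and random graphs, the analysis there
yields this at the exponential scale. Theorem~\ref{thm:slices} extends the lower bound
to every tree-like graph and every $q$, and shows that \eqref{eq:KS} is necessary.

The second application is to the diluted spin glass, or Viana--Bray model. Here
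$G\sim G(n,d/n)$, the spins are $\pm1$, and
$w(\sigma)=\exp(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v)$. The couplings
and fields are independent copies of random variables $J$ and $h$.

\begin{theorem}\label{thm:glass}
Let $J$ be bounded and symmetric, let $h$ be bounded, and suppose that
$d\,\E[\tanh^2J]<1$. Let $P$ be Poisson with mean $d$. The distributional equation
\begin{equation}\label{eq:rde}
X\overset{\mathrm{law}}{=}h+\sum_{i=1}^P\artanh(\tanh J_i\tanh X_i)
\end{equation}
has a unique solution, and $\frac1n\E[\ln Z]$ converges to
\begin{multline}\label{eq:RS}
\frac d2\,\E\ln\cosh J
+\E\ln\sum_{s=\pm1}e^{hs}\prod_{i=1}^P(1+s\tanh J_i\tanh X_i)\\
-\frac d2\,\E\ln(1+\tanh J\tanh X_1\tanh X_2).
\end{multline}
Here the $J_i$ and $X_i$ are copies of $J$ and $X$, and all variables are independent.
\end{theorem}

Guerra and Toninelli \cite{GT} proved this for $h=0$ and showed that the condition is
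sharp in that case. The earlier results with a field that we know of require stronger
smallness conditions; see \cite[Chapter 6]{Talagrand}.

\subsection{Related Results}

Dembo, Montanari and Sun \cite{DMS} proved the Bethe prediction on locally tree-like
graphs under uniqueness hypotheses. It is known at all temperatures for the Ising
ferromagnet \cite{DM} and for homogeneous 2-spin systems on regular bipartite graphs
\cite{SlySun}. Ruozzi \cite{Ruozzi} showed that $Z\geq\ZB$ for log-supermodular models.
Theorem~\ref{thm:lower} is a counterpart of his inequality which allows frustration.

The closest work to Theorem~\ref{thm:girth} is by Montanari and Ren \cite{MR}. They
determine the free energy of Ising models under a spectral condition, with
applications to spin glasses, antiferromagnets and fixed magnetization. Our theorems
assume nothing about the spectrum, and the maximizer of $\Phi$ may depend on the global
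structure of the instance. Bencs, Huang, Lee, Liu and Regts \cite{BHLLR} study zeros
and algorithms for the antiferromagnetic Ising model up to the Kesten--Stigum
threshold. Narang, Perkins, Wang and Wee \cite{NPWW} study the complexity of the
hard-core model at fixed densities on bipartite graphs.

Our proofs draw on several earlier ideas. The Hessian of $\Phi$ was analyzed by
Watanabe and Fukumizu \cite{WF}, and the stability of the free energy at fixed
marginals goes back to Plefka \cite{Plefka}. The proof of Theorem~\ref{thm:lower} is a
static form of a stochastic localization argument; Nam, Sly and Zhang \cite{NSZ} used
localization on trees at the scale $\tau\asymp\Delta^{-1/2}$.
Theorem~\ref{thm:upper} adapts to sparse graphs the use of many uncorrelated replicas
by Subag \cite{Subag} and by Chen, Panchenko and Subag \cite{CPS} in dense spin
glasses. It also uses the pinning lemma \cite{Montanari,RT}, with which Coja-Oghlan and
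Perkins \cite{CP} decomposed Gibbs measures on random graphs into Bethe states. Its
counting step is related to the entropy inequalities of Backhausz and Szegedy
\cite{BS}.

\subsection{Some Remarks}

Our estimates are at the exponential scale. They do not give the polynomial precision
that \cite{GSV} obtains at the dominant densities. They do not give an efficient
algorithm either, since $\Phi$ need not be concave. Hard constraints are covered only
by Theorem~\ref{thm:upper}. We do not know whether Theorem~\ref{thm:girth} holds up to
the sharp constant of Theorem~\ref{thm:main}.

\section{Proof Outline}

For a function $F:[q]^V\to\mathbb R$ and $m\in\M$, let
\[
\Gamma_F(m)=\max\big\{\E_\nu[F]+H(\nu):\ \nu\text{ is a distribution on $[q]^V$ with
marginals }m\big\}.
\]
The Gibbs variational principle says that
$\ln\sum_\sigma e^{F(\sigma)}=\max_m\Gamma_F(m)$. For $F=\ln w$, the functions
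$\Gamma_F$ and $\Phi$ agree at the extreme points of $\M$. We compare them elsewhere by
a maximum principle. The Hessian of $-\Gamma_F$ is the inverse of a covariance matrix.
We know little about this matrix, but its diagonal blocks are determined by $m$. This
is enough to rule out an interior minimum of $\Gamma_F-\Phi$ once a small entropy term
has been added.

To handle fixed densities we allow a weak interaction between all pairs of vertices.
Call $W$ \emph{$\kappa$-weak} if $W(\sigma)=\sum_{u<v}W_{uv}(\sigma_u,\sigma_v)$ with
$|W_{uv}|\leq\kappa$. Write $\overline W(m)$ for its expectation under the product
measure with marginals $m$.

\begin{lemma}\label{lem:lower}
In the setting of Theorem~\ref{thm:lower}, let $F=\ln w$ and let $W$ be $\kappa$-weak.
For all $m\in\M$,
\[
\Gamma_{F+W}(m)\geq\Phi(m)+\overline W(m)
-\sum_v\big(\delta(v,S_v)+\kappa|S_v|^2\big)H(m_v).
\]
\end{lemma}

\begin{lemma}\label{lem:treelike}
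Fix $q$ and $\Delta\geq3$. Consider a locally tree-like sequence of graphs of maximum
degree at most $\Delta$, and let $\kappa=o(1)$. Then
\[\Gamma_{\ln w+W}(m)\geq\Phi(m)+\overline W(m)-o(|V|),\]
uniformly over $m$, over $\kappa$-weak $W$, and over systems with
$(\Delta-1)\tau_e^2\leq1$ for all $e$.
\end{lemma}

The upper bound comes from a property of the graph alone. For a distribution $\nu$ on
$[q]^V$, with vertex marginals $\nu_v$ and pair marginals $\nu_{uv}$, define
\[S_G(\nu)=\sum_{v\in V}H(\nu_v)-\sum_{uv\in E}I(\nu_{uv}).\]

\begin{lemma}\label{lem:entropy}
Fix $q,d,L,\eps$. For all large $n$ and all $M\leq dn$, all but at most $e^{-Ln}n^M$ of
the graphs $G$ on $[n]$ with $M$ edges have the following property. For every
distribution $\mu$ on $[q]^n$ there is $U\subseteq[n]$ such that
\[H(\mu)\leq\E_{\sigma\sim\mu}\big[S_G\big(\mu(\cdot\mid\sigma_U)\big)\big]+\eps n .\]
\end{lemma}

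\begin{proof}[Proofs of Theorems~\ref{thm:main}, \ref{thm:lower} and \ref{thm:upper}]
Theorem~\ref{thm:lower} is Lemma~\ref{lem:lower} with $W=0$.

For Theorem~\ref{thm:upper} we may assume $Z>0$. Apply Lemma~\ref{lem:entropy} to
$\mu=w/Z$ and put $\nu=\mu(\cdot\mid\sigma_U)$. Then
\[\ln Z=\E_\mu[\ln w]+H(\mu)\leq\E\big[\E_\nu[\ln w]+S_G(\nu)\big]+\eps n .\]
Taking $b=\nu_{uv}$ in \eqref{eq:bethe} shows that the expression in brackets is at
most $\ln\ZB$.

Each of the two classes in Theorem~\ref{thm:main} contains at least $e^{-O(n)}n^M$
graphs, with $M=\Delta n/2$. Theorem~\ref{thm:upper} with large $L$ thus gives the
upper bound a.a.s. Both random graphs have a bounded expected number of cycles of each
fixed length, so Lemma~\ref{lem:treelike} gives the lower bound.
\end{proof}

Section~\ref{sec:hessian} computes the Hessians. Lemmas~\ref{lem:lower} and
\ref{lem:treelike} are proved in Section~\ref{sec:lower}, and
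Lemma~\ref{lem:entropy} in Section~\ref{sec:upper}. In Section~\ref{sec:girth} we
reverse the maximum principle to obtain Theorem~\ref{thm:girth}. The two applications
are proved in Section~\ref{sec:remaining}.

\section{The Hessians}\label{sec:hessian}

Fix $m\in\M$. It lies in the relative interior of the face of $\M$ determined by the
supports of the $m_v$. Let $\Hs_v$ be the space of mean-zero functions in $L^2(m_v)$,
and let $\Hs=\bigoplus_v\Hs_v$. A vector $f\in\Hs$ specifies the direction
$\dot m_v(i)=m_v(i)f_v(i)$, and these are exactly the directions tangent to the face.
We write $\partial_f^2$ for the second derivative along the line $m+t\dot m$ at $t=0$.
For example, $\partial_f^2H(m_v)=-\norm{f_v}^2$.

\begin{lemma}\label{lem:hessian}
The function $\Gamma_F$ is continuous on $\M$ and smooth on the relative interior of
each face. The maximizer $\nu$ at $m$ has the form
$\nu(\sigma)\propto\exp(F(\sigma)+\sum_vh_v(\sigma_v))$ on the product of the supports.
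Define a self-adjoint operator $K$ on $\Hs$ by
$\ip f{Kf}=\Var_\nu(\sum_vf_v(\sigma_v))$. Then $K$ is positive definite, its diagonal
blocks are identities, and
\[\partial_f^2\,\Gamma_F=-\ip f{K^{-1}f}.\]
\end{lemma}

\begin{proof}
A distribution with marginals $m$ can be turned into one with marginals $m'$ by changing
each coordinate with probability $\norm{m_v-m'_v}_{TV}$. This gives continuity.

The rest is the standard duality for exponential families \cite[Chapter 3]{WJ}. Let
$\varphi(h)$ be the logarithm of the normalizing constant of $\nu$. Modulo constants in
each $h_v$, it is strictly convex, and its gradient is a diffeomorphism onto the
relative interior of the face. There
$\Gamma_F(m)=\min_h(\varphi(h)-\sum_v\E_{m_v}[h_v])$. The Hessian of $\varphi$ at the
minimizer is the form $\ip g{Kg}$, and a change $g$ of $h$ is paired with $\dot m$ by
$\ip gf$. Inverting the Hessian gives the formula. Finally,
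$\Var_\nu(f_v(\sigma_v))=\norm{f_v}^2$, because $\nu$ has marginal $m_v$.
\end{proof}

The term of an edge $e=uv$ in \eqref{eq:bethe} equals
$\Gamma_{\ln B_e}(m_u,m_v)-H(m_u)-H(m_v)$. Let $b_e$ be its maximizer, and let
$K_e$ be the corresponding operator on $\Hs_u\oplus\Hs_v$. Thus
\[
K_e=\begin{pmatrix}I&P_{uv}\\P_{vu}&I\end{pmatrix},\qquad
P_{vu}f_u=\E_{b_e}[f_u(\sigma_u)\mid\sigma_v],\qquad P_{uv}=P_{vu}^* .
\]
Extend $K_e^{-1}-I$ by zero to all of $\Hs$. Lemma~\ref{lem:hessian} gives
\begin{equation}\label{eq:A}
\partial_f^2\,\Phi=-\ip f{Af},\qquad\text{where}\qquad
A=I+\sum_{e\in E}(K_e^{-1}-I).
\end{equation}

\begin{lemma}\label{lem:correlation}
For every $m$ and every edge $e=uv$, we have $\norm{P_{vu}}\leq\tau_e$.
\end{lemma}

\begin{proof}
Put $D=D(B_e)$. On its support, $b_e$ is obtained from $B_e$ by scaling rows and
columns. Hence the likelihood ratio between two conditional laws
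$b_e(\cdot\mid\sigma_u=i)$ and $b_e(\cdot\mid\sigma_u=i')$ takes values in an interval
$[a,ae^D]$. It has mean one. If $D=0$, the two laws coincide. Otherwise, by convexity,
their total variation distance is at most
\[\frac{(1-a)(ae^D-1)}{a(e^D-1)}\leq\frac{(e^{D/2}-1)^2}{e^D-1}=\tau_e .\]
The same holds with $u$ and $v$ exchanged. So both $P_{uv}$ and $P_{vu}$ contract the
oscillation $\max f-\min f$ by a factor $\tau_e$. It follows that the eigenvalues of
$P_{vu}^*P_{vu}$ on $\Hs_u$ are at most $\tau_e^2$.
\end{proof}

Let $S\ni v$ induce a tree, rooted at $v$, and let $g\in\Hs_v$. Define the
\emph{extension} $f\in\Hs$ of $g$ to $S$ as follows. Set $f_v=g$, set $f_w=P_{wu}f_u$
when $w$ is a child of $u$, and set $f=0$ outside $S$. By
Lemma~\ref{lem:correlation}, $\norm{f_u}\leq\tau(v,u)\norm g$ for $u\in S$.

\begin{lemma}\label{lem:extension}
If $\norm g=1$, then the extension satisfies
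\begin{equation}\label{eq:residual}
Af=g+\sum_{e=uw:\ u\in S,\ w\notin S}(K_e^{-1}-I)(f_u,0)
\end{equation}
and $1\leq\ip f{Af}\leq1+\delta(v,S)$.
\end{lemma}

\begin{proof}
Let $w$ be a child of $u$ in $S$, and let $e=uw$. Then $(f_u,f_w)=K_e(f_u,0)$, so
$(K_e^{-1}-I)(f_u,f_w)=(0,-f_w)$. These terms cancel every component of $f$ in
\eqref{eq:A} except $f_v$. Since $S$ induces a tree, the only other edges that
contribute are those leaving $S$. This proves \eqref{eq:residual}.

The upper left block of $K_e^{-1}$ is $(I-P_{wu}^*P_{wu})^{-1}$. An edge leaving $S$
therefore contributes between $0$ and $\norm{f_u}^2\tau_e^2/(1-\tau_e^2)$ to
$\ip f{Af}$.
\end{proof}

\section{Finding the Minimum}\label{sec:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\eta>0$ and $c_v=\delta(v,S_v)+\kappa|S_v|^2+\eta$. The function
\[\Psi(m)=\Gamma_{F+W}(m)-\Phi(m)-\overline W(m)+\sum_vc_vH(m_v)\]
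is continuous on $\M$. Let $m$ be a minimizer, and suppose that some $m_v$ is not a
point mass. Choose a unit vector $g\in\Hs_v$, and let $f$ be its extension to $S_v$.

Let $K$ be the operator of Lemma~\ref{lem:hessian} for $F+W$. Its diagonal blocks are
identities, so
\[\ip f{K^{-1}f}\geq2\ip fg-\ip g{Kg}=1 .\]
Lemma~\ref{lem:extension} gives $\ip f{Af}\leq1+\delta(v,S_v)$. Since $f$ is supported
on $S_v$ and $\E_{m_u}|f_u|\leq1$,
\[
|\partial_f^2\overline W|=\Big|2\sum_{u<w}\E_{m_u\otimes m_w}[W_{uw}f_uf_w]\Big|
\leq\kappa|S_v|^2 .
\]
Together these give
\[
\partial_f^2\Psi\leq-1+\big(1+\delta(v,S_v)\big)+\kappa|S_v|^2-c_v=-\eta<0 .
\]
This is impossible at a minimizer in the relative interior of a face.

Hence every $m_v$ is a point mass, and $m$ represents a configuration $\sigma$. Then
$\Gamma_{F+W}(m)$ and $\Phi(m)+\overline W(m)$ both equal $F(\sigma)+W(\sigma)$, so
$\Psi(m)=0$. Thus $\Psi\geq0$ on $\M$. Let $\eta\to0$.
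\end{proof}

Row and column factors of $B_e$ can be moved into the vertex weights without changing
$w$ or $\Phi$. Making the first row and column of $B_e$ equal to one, we may assume
that
\begin{equation}\label{eq:normal}
B_e(i,j)=e^{J_e(i,j)}\qquad\text{with}\qquad|J_e(i,j)|\leq D(B_e).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:treelike}]
Let $D_*=4\artanh(1/\sqrt{\Delta-1})$ and fix $s\in(0,1)$. Replace each $J_e$ in
\eqref{eq:normal} by $sJ_e$. This changes $\Gamma_{\ln w+W}$ and $\Phi$ by at most
$(1-s)D_*|E|$ each. The new system has $(\Delta-1)\tau_e^2\leq\rho$, where
$\rho=(\Delta-1)\tanh^2(sD_*/4)<1$.

Let $S_v$ be the ball of radius $r$ around $v$ if this ball induces a tree, and let
$S_v=\{v\}$ otherwise. By \eqref{eq:ball}, the error term of Lemma~\ref{lem:lower} is
at most $(3\rho^r+o(1))|V|\ln q$. Take the limit along the sequence, then let
$r\to\infty$, and finally let $s\to1$.
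\end{proof}

\section{The Upper Bound for Almost All Graphs}\label{sec:upper}

We prove Lemma~\ref{lem:entropy} by a first moment calculation for $k$ configurations at
once. A factor $e^{Ln}$ lost in Markov's inequality then costs only $Ln/k$ per
configuration.

For $x,y\in[q]^k$, let $\hat H(x)$ be the entropy of the empirical distribution of the
entries of $x$. Define $\hat H(x,y)$ in the same way from the pairs $(x_i,y_i)$, and let
$\hat I(x,y)=\hat H(x)+\hat H(y)-\hat H(x,y)\in[0,\ln q]$. There are at most
$t=(k+1)^{q^2}$ empirical distributions, and at most $e^{k\hat H}$ sequences share any
one of them. Hence
\begin{equation}\label{eq:types}
\sum_xe^{-k\hat H(x)}\leq t,\qquad\sum_{x,y}e^{-k\hat H(x,y)}\leq t .
\end{equation}
An i.i.d.\ sequence takes the value $x$ with probability at most $e^{-k\hat H(x)}$. So
two independent i.i.d.\ sequences satisfy
\begin{equation}\label{eq:indep}
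\E\big[e^{k\hat I(x,y)}\big]\leq t .
\end{equation}
Finally, an i.i.d.\ sequence of spins, or of pairs of spins, with common law $p$
satisfies
\begin{equation}\label{eq:empirical}
H(p)-\frac{\ln t}k\leq\E[\hat H]\leq H(p).
\end{equation}
The first inequality follows from \eqref{eq:types} and the Gibbs variational principle,
and the second from concavity.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Fix a large $k$. Call an array $X=(X_v)_{v\in[n]}$, with $X_v\in[q]^k$, \emph{spread} if
\[\sum_{u,v\in[n]}e^{k\hat I(X_u,X_v)}\leq2kt\,n^2 .\]
This notion does not involve a graph. For a graph $G$ define
\[
\hat S_G(X)=\sum_v\hat H(X_v)-\sum_{uv\in E}\hat I(X_u,X_v),\qquad
\Xi(G)=\sum_{X\text{ spread}}e^{-k\hat S_G(X)} .
\]
Summing over the graphs with $M$ edges, we have for each spread $X$
\[
\sum_G\prod_{uv\in E}e^{k\hat I(X_u,X_v)}\leq\frac{(2kt\,n^2)^M}{M!}
\leq(2kt)^{dn}e^nn^M .
\]
With \eqref{eq:types}, this gives $\sum_G\Xi(G)\leq t^n(2kt)^{dn}e^nn^M$. Therefore all
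but $e^{-Ln}n^M$ of the graphs satisfy
\begin{equation}\label{eq:Xi}
\Xi(G)\leq e^{an},\qquad\text{where}\qquad a=L+1+\ln t+d\ln(2kt).
\end{equation}
Fix such a graph, and let $\mu$ be arbitrary.

\smallskip\noindent\emph{Pinning.}
Choose $T$ with $kq^k\sqrt{(\ln q)/T}\leq1$. Let $\sigma\sim\mu$, and let
$v,u_1,\dots,u_T$ be independent uniform vertices. For each choice of these vertices,
the chain rule gives
\[
\sum_{j=1}^TI(\sigma_{u_j};\sigma_v\mid\sigma_{u_1},\dots,\sigma_{u_{j-1}})\leq\ln q .
\]
By averaging, there is a set $U$ with $|U|<T$ and
$n^{-2}\sum_{u,v}I(\sigma_u;\sigma_v\mid\sigma_U)\leq(\ln q)/T$. Let
$\nu=\mu(\cdot\mid\sigma_U)$. By Pinsker's and Jensen's inequalities,
\[
\frac1{n^2}\sum_{u,v}\E\norm{\nu_{uv}-\nu_u\otimes\nu_v}_{TV}\leq\sqrt{(\ln q)/T}.
\]

Given $\sigma_U$, draw $k$ independent configurations from $\nu$, and let $X_v$ list
their spins at $v$. Since $e^{k\hat I}\leq q^k$, inequality \eqref{eq:indep} gives
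\[
\E\big[e^{k\hat I(X_u,X_v)}\mid\sigma_U\big]
\leq t+kq^k\norm{\nu_{uv}-\nu_u\otimes\nu_v}_{TV}.
\]
The average over $u$, $v$ and $\sigma_U$ is at most $t+1\leq2t$. By Markov's
inequality, the event $\mathcal E$ that $X$ is spread has probability at least $1-1/k$.

\smallskip\noindent\emph{Entropy.}
The Gibbs variational principle and \eqref{eq:Xi} give
\[H(X\mid\sigma_U,\mathcal E)\leq an+k\,\E[\hat S_G(X)\mid\mathcal E].\]
Conditioning on whether $\mathcal E$ occurs, and using $\hat S_G\geq-dn\ln q$, we obtain
\begin{align*}
kH(\sigma\mid\sigma_U)=H(X\mid\sigma_U)
&\leq\ln2+an+k\,\E[\hat S_G(X)\mathbf 1_{\mathcal E}]+n\ln q\\
&\leq\ln2+an+k\,\E[\hat S_G(X)]+(d+1)n\ln q .
\end{align*}
By \eqref{eq:empirical}, $\E[\hat S_G(X)]\leq\E[S_G(\nu)]+2dn(\ln t)/k$. Also
$H(\mu)\leq T\ln q+H(\sigma\mid\sigma_U)$. Hence
\[
H(\mu)\leq\E[S_G(\nu)]+\frac{a+(d+1)\ln q+2d\ln t}{k}\,n+T\ln q+1 .
\]
The numerator is $O(\ln k)$. Choose $k$ so that the fraction is less than $\eps/2$, and
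then take $n$ large.
\end{proof}

\section{Graphs of Large Girth}\label{sec:girth}

In this section we prove Theorem~\ref{thm:girth}. The lower bound follows from
Theorem~\ref{thm:lower} and \eqref{eq:ball}, since now $(\Delta-1)\tau_e^2\leq1/2$. For
the upper bound we first remove a quadratic form of small rank, after which $\Phi$ is
strongly concave. Throughout the section, $q$ and $\Delta$ are fixed. We write
$o_g(1)$ for a quantity that tends to zero with growing girth $g$, uniformly over graphs
and systems.

Use the normalization \eqref{eq:normal}. Put $\tau=1/(80q\sqrt\Delta)$ and $D=5\tau$, so
that $D(B_e)\leq D$. Identify a configuration with its indicator vector
$x\in\{0,1\}^{qn}$, and view $m$ as a vector in $\mathbb R^{qn}$. Let $\mathbf J$ be the
symmetric matrix with blocks $J_e$ and $J_e^{\mathsf T}$. Then $F=\ln w$ is the sum of a
linear function of $x$ and $\frac12x^{\mathsf T}\mathbf Jx$.

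Each block has norm at most $qD$. If $2k<g$, then at most $(4\Delta)^k$ closed walks of
length $2k$ start at any vertex. Therefore
\[\tr\mathbf J^{2k}\leq qn\,(2\sqrt\Delta\,qD)^{2k}=qn\,8^{-2k}.\]
Let $\mathbf L$ be the part of the spectral decomposition of $\mathbf J$ with
eigenvalues above $1/4$. Then
\begin{equation}\label{eq:L}
\mathbf L\succeq0,\qquad\mathbf J-\mathbf L\preceq\tfrac14I,\qquad
\norm{\mathbf L}\leq\norm{\mathbf J}\leq\Delta qD,\qquad\rank\mathbf L=o_g(1)\,n .
\end{equation}
Set $F'=F-\frac12x^{\mathsf T}\mathbf Lx$ and
$\Phi'=\Phi-\frac12m^{\mathsf T}\mathbf Lm$. Let $T:\Hs\to\mathbb R^{qn}$ be the map
$f\mapsto\dot m$, which has norm at most one. By \eqref{eq:A},
$\partial_f^2\Phi'=-\ip f{A'f}$, where $A'=A+T^*\mathbf LT$.

\begin{lemma}\label{lem:resolvent}
There is $C=C(q,\Delta)$ such that, for every $m\in\M$,
\[\tfrac12I\preceq A'\preceq CI\qquad\text{and}\qquad
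\tr(A')^{-1}\leq\dim\Hs+o_g(1)\,n .\]
\end{lemma}

\begin{proof}
The upper bound on $A'$ follows from Lemma~\ref{lem:correlation} and \eqref{eq:L}. For
the lower bound, note that $K_e^{-1}-I\succeq I-K_e$. For $e=uv$, let
$\psi=b_e/(m_u\otimes m_v)$. Then
\[\ip f{(K_e-I)f}=2\,\E_{m_u\otimes m_v}[\psi f_uf_v].\]
The likelihood ratios in the proof of Lemma~\ref{lem:correlation} lie in $[e^{-D},e^D]$.
Hence $|\ln\psi|\leq D$ and $|\psi-1-\ln\psi|\leq D^2$. Moreover, $1+\ln\psi-J_e$ is a
function of $\sigma_u$ plus a function of $\sigma_v$, so it is orthogonal to $f_uf_v$.
It follows that
\[
\ip f{(K_e-I)f}\leq2\dot m_u^{\mathsf T}J_e\dot m_v+D^2(\norm{f_u}^2+\norm{f_v}^2).
\]
Summing over the edges gives
$A'\succeq(1-\Delta D^2)I-T^*(\mathbf J-\mathbf L)T\succeq\frac12I$.

For the trace, fix $r$ and assume $g>2r+2$. Let $X:\Hs\to\Hs$ be the linear map that
sends a vector in $\Hs_v$ to its extension to the ball of radius $r$ around $v$. Its
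blocks have norm at most one and vanish beyond distance $r$, so
$\norm X\leq\Delta^{r+1}$. Choose an orthonormal basis of $\Hs$ in which each vector lies
in a single $\Hs_v$. For a basis vector $a$, put $f=Xa$ and $y=A'f-a$. Then
\[
\ip a{(A')^{-1}a}=2\ip af-\ip f{A'f}+\ip y{(A')^{-1}y}\leq1+2\norm y^2,
\]
because $\ip af=1$ and $\ip f{A'f}\geq\ip f{Af}\geq1$.

We have $y=(Af-a)+T^*\mathbf LTXa$. Each vertex lies in at most $\Delta$ edges, and
$\norm{K_e^{-1}-I}\leq\tau_e/(1-\tau_e)$. So \eqref{eq:residual} and \eqref{eq:ball} give
$\norm{Af-a}^2\leq9\Delta\,2^{-r}$. The second part satisfies
\[
\sum_a\norm{T^*\mathbf LTXa}^2\leq\rank(\mathbf L)\,\norm{\mathbf L}^2\Delta^{2r+2}.
\]
Sum over the basis, let $g\to\infty$, and then let $r\to\infty$.
\end{proof}

\begin{lemma}\label{lem:reverse}
For all $m\in\M$, we have $\Gamma_{F'}(m)\leq\Phi'(m)+o_g(1)\,n$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$, and let $m$ maximize $\Gamma_{F'}-\Phi'-\eta\sum_vH(m_v)$. Let
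$p=\dim\Hs$, and let $K$ be the operator of Lemma~\ref{lem:hessian} for $F'$. The second
order condition on the face of $m$ reads $K^{-1}\succeq A'+\eta I$. Using
Lemma~\ref{lem:resolvent},
\[
p=\tr K\leq\tr(A'+\eta I)^{-1}\leq\tr(A')^{-1}-\frac{\eta p}{(C+1)^2}
\leq p+o_g(1)\,n-\frac{\eta p}{(C+1)^2}.
\]
Hence $p=o_g(1)\,n$ for fixed $\eta$.

Let $Q(x)=\frac12x^{\mathsf T}(\mathbf J-\mathbf L)x$. The vertex weights contribute
equally to $\Gamma_{F'}(m)$ and $\Phi'(m)$. Use $H(\nu)\leq\sum_vH(m_v)$ in the former
and product couplings in the latter. This gives
\[
\Gamma_{F'}(m)-\Phi'(m)\leq\max_xQ(x)-Q(m)\leq\norm{\mathbf J}\sqrt{2pn}=o_g(1)\,n .
\]
Here $x$ ranges over the configurations in the face of $m$, and we used that at most $p$
of the $m_v$ are not point masses. By the choice of $m$, it follows that
$\Gamma_{F'}-\Phi'\leq(\eta\ln q+o_g(1))n$ on all of $\M$. Since $\eta$ is arbitrary, the
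lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Fix $\eta>0$. Let $\mathcal N$ be an $\eta\sqrt n$-net of the ball of radius
$\sqrt{\norm{\mathbf L}n}$ in the range of $\mathbf L$. By \eqref{eq:L}, we can take
$|\mathcal N|=e^{o_g(1)n}$. For $z\in\mathcal N$ define the affine function
\[
\ell_z(x)=\ip z{\mathbf L^{1/2}x}-\tfrac12\norm z^2
=\tfrac12x^{\mathsf T}\mathbf Lx-\tfrac12\norm{z-\mathbf L^{1/2}x}^2 .
\]
Every configuration satisfies $F\leq F'+\ell_z+\eta^2n/2$ for some $z\in\mathcal N$. For
each $z$, Lemma~\ref{lem:reverse} gives
\[
\ln\sum_xe^{F'(x)+\ell_z(x)}=\max_m\big(\Gamma_{F'}(m)+\ell_z(m)\big)
\leq\max_m\Phi(m)+o_g(1)\,n,
\]
since $\ell_z(m)\leq\frac12m^{\mathsf T}\mathbf Lm$. Summing over $z$ yields
$\ln Z\leq\ln\ZB+(\eta^2/2+o_g(1))n$.
\end{proof}

\section{Remaining Proofs}\label{sec:remaining}

\subsection{Proof of Theorem~\ref{thm:slices}}

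Let $m$ equal $\alpha$ on $V_1$ and $\beta$ on $V_2$. Fix a configuration with these
frequencies. The spin pairs along a uniform perfect matching have a given feasible
empirical law $b$ with probability $\exp(-nI(b)+O(\ln n))$. Consequently, uniformly in
$\alpha$ and $\beta$,
\begin{equation}\label{eq:first}
\ln\E_\G[Z^{\alpha,\beta}]=\Phi(m)+o(n).
\end{equation}
The value $\Phi(m)$ is the same for all $\Delta$-regular bipartite graphs on these
vertices.

\begin{proof}[Proof of the first part]
A.a.s.\ the multigraph $\G(n,\Delta)$ is locally tree-like and has $o(n)$ repeated
edges. Deleting them changes $\ln w$ and $\Phi(m)$ by $o(n)$. So for the lower bound it
suffices to treat simple graphs of maximum degree $\Delta$.

Let $x_v\in\{0,1\}^q$ be the indicator vector of $\sigma_v$, and define
\[
R(\sigma)=\sum_{j=1}^2\Big\lVert\sum_{v\in V_j}(x_v-m_v)\Big\rVert^2,\qquad
W(\sigma)=-\frac2{\sqrt n}\sum_{j=1}^2\ \sum_{u<v\in V_j}\ip{x_u-m_u}{x_v-m_v}.
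\]
Then $W$ is $(4/\sqrt n)$-weak, $\overline W(m)=0$, and $W\leq-R/\sqrt n+4\sqrt n$. By
Lemma~\ref{lem:treelike},
\[\sum_\sigma w(\sigma)e^{-R(\sigma)/\sqrt n}\geq e^{\Phi(m)-o(n)} .\]
The function $R$ depends only on the spin frequencies, which take polynomially many
values. Hence some pair $\alpha',\beta'$ satisfies
$\ln Z_G^{\alpha',\beta'}-R/\sqrt n\geq\Phi(m)-o(n)$.

Both $\ln Z_G^{\alpha',\beta'}$ and $\Phi(m)$ are $O(n)$, so $R=O(n^{3/2})$. Any
configuration with frequencies $\alpha',\beta'$ can thus be given frequencies
$\alpha,\beta$ by changing $O(n^{3/4})$ spins. This map changes weights by a factor
$e^{o(n)}$, and each image has $e^{o(n)}$ preimages. Therefore
$\ln Z_G^{\alpha,\beta}\geq\Phi(m)-o(n)$, and \eqref{eq:first} gives the lower bound.

The upper bound for $\G(n,\Delta)$ follows from Markov's inequality and a union bound
over $\alpha,\beta$.
\end{proof}

For the second part we use a theorem of Bordenave \cite{Bordenave}. It states that the
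new eigenvalues of a random $n$-lift of a fixed connected $\Delta$-regular multigraph
are a.a.s.\ at most $2\sqrt{\Delta-1}+o(1)$ in absolute value. The graph $\G(n,\Delta)$
is a random lift of two vertices joined by $\Delta$ edges. Its new eigenvalues are those
on the vectors that sum to zero on each side.

\begin{proof}[Proof of the second part]
Write $d=\Delta-1$, $D=D(B)$ and $\tau=\tau(B)$. Choose $i,i',j,j'$ attaining $D$. Let
$\alpha$ be uniform on $\{i,i'\}$ and $\beta$ uniform on $\{j,j'\}$. Encode $i,j$ by $+1$
and $i',j'$ by $-1$. The configurations counted by $Z_G^{\alpha,\beta}$ are then the
$\pm1$ vectors that sum to zero on each side.

Let $N_r$ be the matrix that counts non-backtracking walks of length $r\geq2$. It is a
fixed polynomial $p_r$ of the adjacency matrix, where
$p_r(2\sqrt d\,y)=d^{r/2}(U_r(y)-U_{r-2}(y)/d)$ and $U_r$ is the Chebyshev polynomial of
the second kind. Since $|U_r|\leq r+1$ on $[-1,1]$, Bordenave's theorem shows that
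a.a.s.\ all our configurations satisfy
$\sigma^{\mathsf T}N_r\sigma\leq6n(r+1)d^{r/2}$. As $\tau\sqrt d>1$, we can fix $r$ such
that a.a.s.\ they all satisfy
\begin{equation}\label{eq:atypical}
\sigma^{\mathsf T}N_r\sigma<n\Delta d^{r-1}\tau^r .
\end{equation}

Now fix one such $\sigma$, and reweight $\G(n,\Delta)$ by $w(\sigma)$. The $\Delta$
matchings remain independent. Let $a$ be the number of $(+,+)$ edges in one of them. The
probability of $a$ is proportional to $\binom{n/2}a^2e^{Da}$, so $2a/n$ is exponentially
concentrated at $(1+\tau)/2$.

Condition on the values of $a$, and assume that each $2a/n$ is within $\eta$ of
$(1+\tau)/2$. Consider the walk from a uniform vertex that follows a prescribed sequence
of $r$ matchings, with consecutive ones distinct. It visits distinct vertices with
probability $1-O(1/n)$. While it does so, each step preserves the spin with conditional
probability $(1+\tau)/2+O(\eta+1/n)$. Hence the conditional mean of
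$\sigma^{\mathsf T}N_r\sigma$ is
\[2n\Delta d^{r-1}\big(\tau^r+O(\eta+1/n)\big).\]
Under the conditioning, each matching is obtained from a fixed one by permuting the four
spin classes uniformly and independently. A transposition changes
$\sigma^{\mathsf T}N_r\sigma$ by $O(1)$. For small $\eta$, Azuma's inequality therefore
shows that \eqref{eq:atypical} has probability at most $e^{-2cn}$ under the reweighted
law, for some $c>0$.

Thus the configurations satisfying \eqref{eq:atypical} have expected total weight at
most $e^{-2cn}\E_\G[Z^{\alpha,\beta}]$. A.a.s.\ these are all the configurations, and
Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glass}}

\begin{proof}[Proof of Theorem~\ref{thm:glass}]
Put $\rho=d\,\E[\tanh^2J]$ and $\xi(J,x)=\artanh(\tanh J\tanh x)$. The function $\xi$ is
odd in $J$, is $|\tanh J|$-Lipschitz in $x$, and satisfies $|\xi|\leq|J|$. Let
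$(X_i,X_i')$ be i.i.d.\ pairs independent of the couplings. By the symmetry of $J$, the
cross terms vanish in
\begin{equation}\label{eq:contract}
\E\Big[\Big(\sum_{i=1}^P\big(\xi(J_i,X_i)-\xi(J_i,X_i')\big)\Big)^2\Big]
\leq\rho\,\E\big[(X_1-X_1')^2\big].
\end{equation}
Every solution of \eqref{eq:rde} has a finite second moment. So \eqref{eq:contract}
gives existence and uniqueness by contraction in the Wasserstein distance.

The replica symmetric bound of Franz and Leone \cite{FL} and of Panchenko and Talagrand
\cite{PT} states that, for symmetric couplings, $\limsup\frac1n\E[\ln Z]$ is at most
\eqref{eq:RS} for any law of $X$. It remains to prove the lower bound.

In Theorem~\ref{thm:lower}, let $S_v$ be the ball of radius $r$ around $v$ if it induces
a tree, and let $S_v=\{v\}$ otherwise. Since $J$ is bounded, $(1-\tau_e^2)^{-1}$ is at
most a constant $C$. The expected number of paths of length $r+1$ from $v$ is at most
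$d^{r+1}$. Vertices of the second kind have expected total degree $o(n)$. Hence
$\E[\delta(v,S_v)]\leq C\rho^{r+1}+o(1)$. Letting $r\to\infty$ gives
\begin{equation}\label{eq:glasslower}
\E[\ln Z]\geq\E[\ln\ZB]-o(n).
\end{equation}

Define messages by $X^0_{u\to v}=0$ and
\[X^{t+1}_{u\to v}=h_u+\sum_{w\sim u,\ w\neq v}\xi(J_{uw},X^t_{w\to u}).\]
Let $m^t_v$ have mean $\tanh(h_v+\sum_{u\sim v}\xi(J_{uv},X^t_{u\to v}))$. The terms of
$\Phi(m^t)$ are bounded local functions. So, as $n\to\infty$, the quantity
$\frac1n\E[\Phi(m^t)]$ converges to its analogue on the Poisson Galton--Watson tree. This
analogue is the expectation of the vertex term at the root plus half of the incident
edge terms. By \eqref{eq:contract}, the messages on the tree converge in $L^2$ as
$t\to\infty$ to a fixed point $X_{u\to v}$ whose law solves \eqref{eq:rde}. The terms of
$\Phi$ are continuous in the marginals, so it remains to evaluate them at the fixed
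point.

Let $\nu_{u\to v}$ be the law on $\{\pm1\}$ with mean $\tanh X_{u\to v}$, and put
\[
\hat\nu_{u\to v}(s)=\sum_{s'}e^{J_{uv}ss'}\nu_{u\to v}(s'),\quad
Z_v=\sum_se^{h_vs}\prod_{u\sim v}\hat\nu_{u\to v}(s),\quad
Z_{uv}=\sum_s\nu_{v\to u}(s)\hat\nu_{u\to v}(s).
\]
The optimal coupling on the edge $uv$ is
$e^{J_{uv}s's}\nu_{u\to v}(s')\nu_{v\to u}(s)/Z_{uv}$, because it has the required
marginals and the form given in Lemma~\ref{lem:hessian}. With
$\theta_{u\to v}=\E_{m_v}[\ln\hat\nu_{u\to v}]$, the vertex and edge terms of
\eqref{eq:bethe} become
\[
\ln Z_v-\sum_{u\sim v}\theta_{u\to v}\qquad\text{and}\qquad
-\ln Z_{uv}+\theta_{u\to v}+\theta_{v\to u}.
\]
A typical edge at the root separates two independent copies of the tree, so the $\theta$
terms cancel in expectation. What remains is $\E[\ln Z_v]-\frac d2\E[\ln Z_{uv}]$, which
equals \eqref{eq:RS}. Together with \eqref{eq:glasslower}, this proves the theorem.
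\end{proof}

\end{document}
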